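# Beyond One Neighbour: Optimal Bounds and a Sharp Threshold for Correlation-Induced Leakage in Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**—When the attributes of a record are perturbed separately under local differential privacy (LDP), each output may reveal information about the other attributes. Jayawardana, Ulukus, Ding and Thilakarathna computed the worst-case correlation-induced privacy leakage (CPL) caused by one neighbouring attribute. For several neighbours they add the pairwise values, but this sum can be zero when almost the whole budget leaks. We extend their optimality theorem to any number $n$ of neighbours with arbitrary dependence. First, we give a polynomial-time greedy algorithm that reads the same pairwise tables and returns a valid guarantee for all $(\varepsilon,\delta)$-LDP mechanisms. For $\delta=0$, no valid bound computed from pairwise CPL is smaller. Next, we determine, within a factor of two, how accurately tables on $r$ neighbours at a time fix the worst-case CPL. The error has a sharp threshold at $r=n\tanh(\varepsilon/2)$. Above it, the error is exponentially small on all alphabets. Below it, the error is linear in $n$, and we find the exact rate. Finally, if a small additive relaxation is accepted, the order needed under $(\varepsilon,\delta)$-LDP is $\Theta(n(\delta+\tanh^2(\varepsilon/2)))$.

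## I. Introduction

Under local differential privacy (LDP) [5], users randomise their data before sending it to a collector. A record with many attributes is often handled by running a separate mechanism on each attribute. An adversary who knows the population can then learn about one attribute from the outputs of the others. This is called **correlation-induced privacy leakage (CPL)**.

Study [1] solves the case of one neighbour. Its greedy algorithm reads the budget and the conditional distribution of the neighbour given the target. Its main theorem [1, Theorem IV.6] shows that the algorithm finds the largest possible likelihood ratio. Later work summarises the conditional distribution by three parameters [2] and sharpens the treatment of $\delta$ for a single mechanism [3].

These results concern **one** neighbour. For a whole record, [1, Eq. (6)] and [2, Eq. (3)] add the pairwise leakages. That step is justified when the neighbours are independent given the target, and it fails in general. Three questions remain.

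- ***Q1.** What is the best guarantee for $n$ neighbours that pairwise leakage information supports?*
- ***Q2.** How many neighbours must be tabulated together to determine the CPL?*
- ***Q3.** How does the answer change when an additive relaxation is allowed?*

Section III gives two examples that frame these questions. Section IV-B answers **Q1** with a greedy algorithm for $n$ neighbours. Sections IV-C and IV-D answer **Q2** by reducing it to the relative approximation of $e^{\varepsilon s}$ by polynomials. Section IV-E answers **Q3** up to a constant factor. Section V applies the results to budget calibration.

Our **contributions** are the following.

- We extend the main theorem of [1] to **any number of neighbours** (Theorem IV.3). For $\delta=0$ the bound is optimal among those unchanged by splitting a symbol into equivalent copies, a class that includes every bound built from pairwise CPL. Dropping this invariance makes the exact problem NP-hard for two neighbours.
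- We give a bound from tables of **any order $r$**, whose worst-case error is at most twice the best possible (Theorem IV.5).
- We prove a **sharp threshold** for this error at $r=n\tanh(\varepsilon/2)$. We locate it within $O(n^{1/3}\log^{2/3}n)$ and find the exact leakage rate below it (Theorem IV.6 and Corollary IV.7).
- We determine, up to a constant, the table order needed for guarantees with an additive relaxation (Proposition IV.8).

## II. Background

This section fixes the privacy notions, the analyst's information and the threat model. Throughout, $\varepsilon>0$ and
$$q=e^\varepsilon,\qquad \lambda=e^{-\varepsilon},\qquad \rho=\tanh(\varepsilon/2)=\frac{1-\lambda}{1+\lambda}.$$

### A. Local Differential Privacy

**Definition II.1.** A mechanism $M$ is $(\varepsilon,\delta)$-LDP if $M(T|a)\le qM(T|a')+\delta$ for all inputs $a,a'$ and all events $T$. It is $\varepsilon$-LDP if this holds with $\delta=0$.

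*Randomised response* reports a bit correctly with probability $q/(q+1)$. All alphabets are finite. For outputs this loses nothing, because events in a product space can be approximated by finite unions of rectangles.

### B. Correlated Attributes

The target $X_0$ takes $m\ge2$ values. Its neighbours $X_1,\dots,X_n$ have alphabets $\mathcal X_i$ of sizes $t_i\le t$. A *joint law* $P=(P_x)_x$ gives the distribution of the neighbours conditional on each event $X_0=x$. We write $\mathbb E_x$ for expectation under $P_x$.

**Definition II.2.** The *order-$r$ tables* of $P$ are the distributions of $(X_i)_{i\in I}$ under $P_x$, for all $x$ and all $|I|\le r$.

The order-1 tables are the pairwise inputs used in [1]. To *split* a symbol in such a table is to replace it by two symbols that share its probability in a proportion independent of $x$.

### C. Privacy Leakages

Each $X_i$ is perturbed by a mechanism $M_i$ with independent randomness, giving $Y_i$. Put $Y=(Y_1,\dots,Y_n)$. As in [1], the CPL is
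$$\ln\max_{y,x,x'}\frac{\Pr[Y=y\mid X_0=x]}{\Pr[Y=y\mid X_0=x']}.$$
The **worst-case CPL** $W(P)$ is its supremum over $\varepsilon$-LDP mechanisms $M_1,\dots,M_n$.

We say that the release has **guarantee $(l,f)$** if, for all $T,x,x'$,
$$\Pr[Y\in T\mid X_0=x]\le e^l\Pr[Y\in T\mid X_0=x']+f.$$
We call $l$ the leakage component and $f$ the relaxation component.

The target's own output $Y_0$ is independent of $Y$ given $X_0$. Sequential composition [6] therefore turns $(l,f)$ into the bound $(\varepsilon+l,\delta+f)$ on the **total privacy leakage (TPL)**.

### D. Threat Model

The adversary sees every output and may know $P$. The analyst knows $\varepsilon$, $\delta$ and the order-$r$ tables. A bound is *valid* if it holds for every joint law with those tables and for all mechanisms with those parameters.

## III. Motivating Analysis

Both examples use binary attributes and randomised response.

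### A. Pairwise Tables Can Miss Almost All Leakage

Let $n\ge2$. Given $X_0=1$, all neighbours equal 1 with probability $1/n$, and all equal 0 otherwise. Given $X_0=0$, exactly one uniformly chosen neighbour equals 1.

Each neighbour is independent of $X_0$, so every pairwise CPL is zero. Yet the output $(1,\dots,1)$ has log-likelihood ratio
$$\ln\frac{q^n+n-1}{nq}>\max\{0,\ (n-1)\varepsilon-\ln n\}.\tag{1}$$

### B. Tables of High Order Can Miss Very Little

Let $X_0$ be the parity of $n$ independent uniform bits. The tables of order $n-1$ show no dependence on $X_0$. The CPL is $\ln\frac{1+\rho^n}{1-\rho^n}$, which is exponentially small.

### C. Summary of the Observations

- **OB1** - The sum of pairwise CPL is not a valid bound.
- **OB2** - Dependence that the tables miss can be harmful or negligible, according to their order.

## IV. Theoretical Analysis

We first formulate CPL for several neighbours. We then treat pairwise tables, tables of higher order, and guarantees with a relaxation.

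### A. Formulation of CPL for $n$ Neighbours

For $S=(S_1,\dots,S_n)$ with $S_i\subseteq\mathcal X_i$, let $N_S$ count the indices with $X_i\in S_i$. Call $c_i:\mathcal X_i\to[0,\infty)$ *admissible* if $\max c_i\le q\min c_i$. The next statement is the product form of the two-level reduction in [1], [7].

**Proposition IV.1.** *For every joint law,*
$$W(P)=\ln\max_{x,x',S}\frac{\mathbb E_xq^{N_S}}{\mathbb E_{x'}q^{N_S}}.\tag{2}$$
*Moreover, $\mathbb E_x\prod_ic_i(X_i)\le e^{W(P)}\mathbb E_{x'}\prod_ic_i(X_i)$ for all $x,x'$ and all admissible $c_1,\dots,c_n$.*

Any upper bound on $W(P)$ also gives a guarantee when $\delta>0$.

**Lemma IV.2.** *Let $l\ge W(P)$ and $\kappa=\delta\sum_{i=2}^n(t_i-1)$. All $(\varepsilon,\delta)$-LDP mechanisms give the guarantee $(l,f(l))$, where*
$$f(l)=\kappa+\delta\min\Big\{1,\frac{e^l-1+\kappa}{q-1}\Big\}.\tag{3}$$

Appendix A proves both statements.

### B. Calculating CPL for Known Pairwise Tables

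Fix $x\ne x'$, and let $G_i$ and $G_i'$ be the laws of $X_i$ under $P_x$ and $P_{x'}$. Sort the symbols with $G_i(a)>0$ by increasing ratio $G_i'(a)/G_i(a)$. Lay them along $[0,1)$ as consecutive intervals of lengths $G_i(a)$. Let $\beta_i(u)$ be the ratio of the symbol at position $u$.

The endpoints of all these intervals cut $[0,1)$ into at most $nt$ *cells*. Let $C_j(u)$ be the sum of the $j$ smallest numbers among $\beta_1(u),\dots,\beta_n(u)$. It is constant on each cell. Define
$$\Phi(s)=\max\Big\{\int_0^1q^{j(u)}du:\ \int_0^1C_{j(u)}(u)\,du\le s\Big\},$$
where $j(\cdot)$ ranges over step functions with values in $\{0,\dots,n\}$. Let $\varphi$ be the piecewise linear function that equals $q^s$ at the integers. Our bound is
$$l^*=\ln\max_{x\ne x'}\ \max_{0\le s\le n}\frac{\Phi(s)}{\varphi(s)}.\tag{4}$$

---

**Algorithm 1** Bound the CPL caused by $n$ neighbours.

**Input:** the order-1 tables, $\varepsilon$ and $\delta$.

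1. For each ordered pair $x\ne x'$:
   1. Form the cells.
   2. In each cell, find the edges of the upper concave hull of $(C_j,q^j)$, $0\le j\le n$, starting at $(0,1)$. Scale them by the length of the cell.
   3. Sort all edges by decreasing slope, with vertical edges first.
   4. Join them in this order from $(0,1)$, and continue horizontally to $s=n$. This traces $\Phi$.
   5. Evaluate $\Phi/\varphi$ at the vertices and at the integers.
2. Let $l^*$ be the logarithm of the largest value found. Return $(l^*,f(l^*))$.

---

**Time Complexity Analysis -** Each pair produces at most $n^2t$ edges, so the algorithm takes $O(m^2n^2t\log(nt))$ arithmetic operations. For $n=1$ this equals the cost in [1].

**Theorem IV.3.** *Algorithm 1 computes (4), and the following hold for all order-1 tables.*

1. *(Validity.) Every joint law with these tables has $W(P)\le l^*$. Hence $(l^*,f(l^*))$ is a valid guarantee under $(\varepsilon,\delta)$-LDP.*
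2. *(Optimality.) After splitting at most one symbol of each neighbour, some joint law with the resulting tables has $W(P)=l^*$. Hence $l^*$ is the smallest valid bound on $W$ that is invariant under splitting.*
3. *(Original alphabets.) Without splitting, some joint law with these tables has $W(P)\ge l^*-(q-1)\sum_i\xi_i$, where $\xi_i$ is the largest entry of table $i$. If $n=1$, then $W(P)=l^*$.*

Appendix B gives the proof. By the case $n=1$, splitting does not change the worst-case pairwise CPL at any budget. No valid rule for combining those values can therefore improve on $l^*$. This answers **Q1**.

For $n=1$, the theorem recovers [1, Theorem IV.6]. If the optimal set has masses $A$ under $G_1$ and $B$ under $G_1'$, then (3) equals $\delta(A-e^{l^*}B)$, whereas [1] reports $\delta A$. This one-neighbour refinement also follows from [3, Theorem 1].

Exact optimisation on the original alphabets is intractable, even for two neighbours.

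**Proposition IV.4.** *Fix a rational $q>1$ and $n=2$. Computing the maximum of $e^{W(P)}$ over joint laws with given rational order-1 tables is NP-hard.*

Appendix C gives the reduction.

### C. Calculating CPL for Known Tables of Order $r$

By (1), pairwise tables may certify little when $n\varepsilon$ is large. We next measure what higher orders add.

For $0\le r\le n$, let $\Delta=\Delta(n,r)$ be the least number for which some real polynomial $p$ of degree at most $r$ satisfies
$$q^s\le p(s)\le e^{\Delta}q^s,\qquad s=0,\dots,n.\tag{5}$$
This is a linear program in $e^\Delta$ and the coefficients of $p$. Its value is nonincreasing in $r$, and $\Delta(n,n)=0$. With an optimal $p$, put
$$U_r=\Delta+\ln\max_{x,x',S}\frac{\mathbb E_xp(N_S)}{\mathbb E_{x'}p(N_S)}.$$

**Theorem IV.5.**

1. *On all alphabets, $U_r$ depends only on the order-$r$ tables, and*
$$W(P)\le U_r\le W(P)+2\Delta(n,r).$$
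*Hence $(U_r,f(U_r))$ is a valid guarantee under $(\varepsilon,\delta)$-LDP.*
2. *There are two joint laws on binary attributes with the same order-$r$ tables, one with $W=0$ and the other with $W=\Delta(n,r)$.*

Appendix D gives the proof. The smallest worst-case overestimate of a valid bound thus lies between $\Delta$ and $2\Delta$. Also, $\Delta$ is exactly the largest CPL possible when every set of $r$ neighbours is independent of the target.

### D. The Threshold for the Table Order

For $0\le\theta<\varepsilon$ and $\alpha>0$, define
$$\ell(\theta)=\ln\frac{e^\theta-\lambda}{1-\lambda e^\theta},\qquad J(\alpha)=\sup_{0\le\theta<\varepsilon}\{\theta-\alpha\ell(\theta)\}.$$
The derivative $\ell'(\theta)=\sinh\varepsilon/(\cosh\varepsilon-\cosh\theta)$ increases from $1/\rho$ to infinity. So $J(\alpha)>0$ exactly when $\alpha<\rho$. In that case the supremum is attained at $\cosh\theta=\cosh\varepsilon-\alpha\sinh\varepsilon$.

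For $\rho<\alpha<1$, define
$$w_\alpha=\sqrt{\frac{\alpha^2-\rho^2}{1-\rho^2}},\qquad K(\alpha)=\alpha\operatorname{artanh}\frac{w_\alpha}{\alpha}-\operatorname{artanh}w_\alpha.$$
The power series of $\operatorname{artanh}$ gives
$$K(\alpha)\ge\tfrac13(\alpha^{-2}-1)w_\alpha^3>0.\tag{6}$$

**Theorem IV.6.**

1. *If $\alpha=(r+1)/n$ lies in $(\rho,1)$, then $\tanh(\Delta(n,r)/2)\le e^{-nK(\alpha)}$.*
2. *For all $0\le r\le n$,*
$$\Delta(n,r)\ge(n+1)\,J\Big(\frac{r+1}{n+1}\Big)-\tfrac12\ln(n+1).$$
3. *If $\varepsilon$ is fixed, $n\to\infty$ and $r/n\to\alpha\in(0,\rho)$, then $\Delta(n,r)/n\to J(\alpha)$.*

**Corollary IV.7.** *For each $\varepsilon$ there is a constant $C$ such that, for all large $n$ and with $h_n=Cn^{1/3}(\ln n)^{2/3}$,*
$$r\ge\rho n+h_n\ \Rightarrow\ \Delta(n,r)\le1/n,\qquad r\le\rho n-h_n\ \Rightarrow\ \Delta(n,r)\ge\ln n.$$

Appendices E and F give the proofs. Together with Theorem IV.5, these results answer **Q2** and explain **OB2**.

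### E. Guarantees With an Additive Relaxation

CPL is a maximum over all outputs, including very rare ones. A relaxation component can absorb those outputs, so tables of lower order can suffice. Put $\tau=\delta+(1-\delta)\rho^2$.

**Proposition IV.8.**

1. *Fix $(\varepsilon,\delta)$-LDP mechanisms and two joint laws with the same order-$r$ tables. A guarantee $(l,f)$ for one law implies the guarantee $(l,f+(1+e^l)\zeta)$ for the other, where*
$$\zeta=\sqrt{2\ln2\cdot\Pr[\operatorname{Bin}(n,\tau)>r]}.$$
2. *As $n\tau\to\infty$, there are binary attributes and $(\varepsilon,\delta)$-LDP mechanisms with two properties. Every set of at most $n\tau/100$ neighbours is independent of $X_0$. The two conditional laws of $Y$ have total variation distance tending to 1.*

Appendix G derives part 1 from known contraction results and part 2 from linear codes. The required order is therefore $\Theta(n\tau)$ as $n\tau\to\infty$, which answers **Q3**. For $\delta=0$ and small $\varepsilon$, this is $\Theta(n\varepsilon^2)$, against about $n\varepsilon/2$ without a relaxation.

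## V. Applications

### A. Budget Calibration From Pairwise Tables

Let $\delta=0$. To keep the TPL of $X_0$ below $\bar\varepsilon$, it suffices that $\varepsilon+l^*\le\bar\varepsilon$.

Suppose that each neighbour is individually independent of $X_0$. Then $C_j=j$ and $\Phi(s)=1+(q^n-1)s/n$. Since $\varphi(s)\ge q^s$, Hoeffding's lemma gives $l^*\le(n\varepsilon)^2/8$.

For $n=39$ and $\bar\varepsilon=1$, this certifies $\varepsilon=0.069$, while dividing the budget equally allows $0.025$. Adding pairwise leakages would allow $\varepsilon=1$, at which the example of Section III-A has TPL above 35.

### B. Choosing the Table Order

Take $n=100$ and $\varepsilon=1$, so that $\rho n\approx46$. Theorem IV.6 gives $\Delta(100,19)>32$ and $\Delta(100,69)<2\cdot10^{-8}$.

The threshold can also be read as a limit on the budget. For large $n$, tables of order $\alpha n$ determine the worst-case CPL when $\varepsilon<\ln\frac{1+\alpha}{1-\alpha}$, and can fail to do so at every larger budget.

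## VI. Related Work

### A. Leakage Under Correlation

The closest works are [1] and [2]. The one-neighbour fractional program appeared earlier in the temporal analysis of Cao et al. [4]. Ghosh and Kleinberg [8] bound the leakage of central mechanisms for positively affiliated and weakly dependent priors. They also note that positive pairwise correlation is not enough for their formula. Our bounds make no structural assumption on the prior. The proof of Theorem IV.3 combines three classical tools: the Fréchet upper bound, systematic sampling and the Neyman–Pearson lemma.

### B. Bounded Independence and Noise

The duality between matching marginals and polynomial approximation is standard; see Bogdanov et al. [9]. Bounded independence combined with noise gives additive-error guarantees in pseudorandomness [10] and side-channel security [11]. CPL requires relative error at every output.

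Proposition IV.8(1) uses the erasure comparison of Polyanskiy and Wu [12]. The contraction coefficient $\rho^2$ for general $\varepsilon$-LDP mechanisms is due to Asoodeh and Zhang [16].

### C. Approximation Theory

We reduce Theorem IV.6(1) to the growth estimate for incomplete polynomials of Lorentz, Kemperman, Saff and Varga [17]–[19], and include a proof of the form we need. Part 2 is a restricted-range inequality in the spirit of Mhaskar and Saff [20].

Parts 2 and 3 use powers of a Blaschke factor. The decay of their coefficients, and their transition on the scale $n^{1/3}$, are known [21], [22]. To our knowledge, the threshold and the rate for privacy leakage are new.

## VII. Conclusion

The greedy analysis of [1] extends to any number of neighbours and yields a valid replacement for the sum of pairwise leakages. Determining the CPL of an arbitrary joint law takes tables of order $n\tanh(\varepsilon/2)$, up to lower-order terms. With a smaller order $\alpha n$, the tables can hide a leakage of $(J(\alpha)+o(1))n$.

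### A. Limitations and Future Work

We assume equal budgets and exact tables. For $n\ge2$, we do not claim that the relaxation component (3) is optimal. Evaluating $U_r$ involves a search over $S$, so Theorem IV.5 concerns information rather than running time. The best constant in Proposition IV.8 remains open.

## Appendix A: Proofs of Proposition IV.1 and Lemma IV.2

*Proof of Proposition IV.1.* A nonzero admissible $c_i$, divided by its minimum, lies in the cube $[1,q]^{t_i}$. It is therefore an average of the vertices $q^{\mathbf 1_{S_i}}$. So $\prod_ic_i(X_i)$ is a nonnegative combination of the variables $q^{N_S}$, and its ratio of expectations is at most the maximum in (2).

The likelihood of any output of $\varepsilon$-LDP mechanisms is such a product. Conversely, apply randomised response to each bit $\mathbf 1\{X_i\in S_i\}$. The output $(1,\dots,1)$ has likelihood $q^{N_S}/(q+1)^n$, so the maximum is attained. ∎

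*Proof of Lemma IV.2.* For $i\ge2$, put
$$\tilde M_i(y_i|a)=\min\{M_i(y_i|a),\ q\min_{a'}M_i(y_i|a')\}.$$
This is admissible as a function of $a$. The mass removed at input $a$ is at most
$$\sum_{a'\ne a}\sum_{y_i}\big(M_i(y_i|a)-qM_i(y_i|a')\big)_+\le(t_i-1)\delta.$$

Fix $x,x'$. For $y=(y_2,\dots,y_n)$, let
$$\mu_y(a)=\mathbb E_x\Big[\mathbf 1\{X_1=a\}\prod_{i\ge2}\tilde M_i(y_i|X_i)\Big],$$
and define $\nu_y$ in the same way with $x'$. Summed over $y$ and $a$, the mass of $\mu$ lies in $[1-\kappa,1]$ and the mass of $\nu$ is at most 1.

Let $\sigma_y^+$ and $\sigma_y^-$ be the masses of the positive and negative parts of $\sigma_y=\mu_y-e^l\nu_y$. Apply Proposition IV.1 with $c_1=q$ where $\sigma_y>0$ and $c_1=1$ elsewhere. It gives $q\sigma_y^+\le\sigma_y^-$. Hence
$$(q-1)\sum_y\sigma_y^+\le\sum_y(\sigma_y^--\sigma_y^+)\le e^l-1+\kappa.$$
Also $\sum_y\sigma_y^+\le1$.

Given an event $T$, let $d_y(a)=M_1(\{y_1:(y_1,y)\in T\}\mid a)$. Then $\max d_y\le q\min d_y+\delta$, so
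$$\sum_a\sigma_y(a)d_y(a)\le\sigma_y^+\max d_y-\sigma_y^-\min d_y\le\delta\sigma_y^+.$$
Sum over $y$ and restore the removed mass. This gives $\Pr[T|x]-e^l\Pr[T|x']\le\kappa+\delta\sum_y\sigma_y^+\le f(l)$. ∎

## Appendix B: Proof of Theorem IV.3

*Computation.* In a cell of length $h$, the attainable pairs $(\int C_{j(u)},\int q^{j(u)})$ form $h$ times the convex hull of the points $(C_j,q^j)$. The attainable pairs on $[0,1)$ form the Minkowski sum of these polygons. Its upper boundary is obtained by merging their upper edges in order of slope.

That boundary is increasing and ends at $(\int C_n,q^n)$, with $\int C_n\le n$. So the algorithm traces $\Phi$. Between consecutive evaluation points, $\Phi/\varphi$ is a ratio of affine functions and is monotone. Thus the algorithm finds (4).

*Three inequalities.* Let $N$ count how many of $n$ events occur, where the events have probabilities $A_1,\dots,A_n$. Expanding $q^N$ as a product gives
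$$\mathbb Eq^N\le\sum_{I\subseteq[n]}(q-1)^{|I|}\min_{i\in I}A_i=\int_0^1q^{\#\{i:\,u<A_i\}}du,\tag{7}$$
where the empty minimum is 1. Since $\varphi$ is convex,
$$\mathbb Eq^N=\mathbb E\varphi(N)\ge\varphi(\mathbb EN),\tag{8}$$
with equality if $N$ is supported on two consecutive integers. Since $\beta_i$ is nondecreasing, every set $D\subseteq[0,1)$ of measure $A$ satisfies
$$\int_D\beta_i\ge\int_0^A\beta_i.\tag{9}$$

*Part 1.* Fix $x\ne x'$ and $S$. Put $A_i=G_i(S_i)$, $s=\sum_iG_i'(S_i)$ and $j(u)=\#\{i:u<A_i\}$. By (9),
$$s\ge\sum_i\int_0^{A_i}\beta_i\ge\int_0^1C_{j(u)}(u)\,du.$$
So (7) gives $\mathbb E_xq^{N_S}\le\Phi(s)$, and (8) gives $\mathbb E_{x'}q^{N_S}\ge\varphi(s)$. Now apply (2) and Lemma IV.2.

*Part 2.* Choose $x,x',s$ and $j(\cdot)$ attaining (4). Let $I(u)$ index the $j(u)$ smallest values $\beta_i(u)$, with ties broken by index. Let $A_i$ be the measure of $\{u:i\in I(u)\}$, and put $B_i=\int_0^{A_i}\beta_i$. By (9), $\sum_iB_i\le s$.

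If $A_i$ lies inside the interval of a symbol, split that symbol at $A_i$. Let $S_i$ consist of the symbols that fill $[0,A_i)$. Then $G_i(S_i)=A_i$ and $G_i'(S_i)=B_i$. Define a joint law as follows.

- Given $x$, draw one uniform $u\in[0,1)$ and let each $X_i$ be its symbol at $u$. Applying (7) to the events $\{i\in I(u)\}$ shows that $\mathbb E_xq^{N_S}\ge\int q^{j(u)}du=\Phi(s)$.
- Given $x'$, wrap consecutive arcs of lengths $B_1,\dots,B_n$ around a circle of length 1, and draw a uniform point. Draw $X_i$ from $G_i'$ conditioned on $S_i$ if arc $i$ covers the point, and conditioned on the complement otherwise. Then $N_S$ is the floor or ceiling of $\sum_iB_i$. So $\mathbb E_{x'}q^{N_S}=\varphi(\sum_iB_i)\le\varphi(s)$.
- Given any other value, draw the neighbours independently from their tables.

This law has the split tables, and $W\ge l^*$ by (2). Splitting leaves every $\beta_i$ unchanged, and hence also $l^*$. Part 1 then gives equality.

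*Part 3.* Use the same construction, but put each symbol that would be split wholly into $S_i$. The numerator does not decrease, and $\sum_iB_i$ grows by at most $\sum_i\xi_i$. The slope of $\ln\varphi$ is at most $q-1$, which gives the bound.

For $n=1$, each vertex of $\Phi$ corresponds to a set of whole symbols, and $s=1$ gives ratio 1. So no splitting is needed. ∎

## Appendix C: Proof of Proposition IV.4

Given a PARTITION instance, let $G$ be its normalised vector of weights. Let both neighbours have law $G$ under every value of $X_0$. For $s=G(S_1)+G(S_2)$, inequalities (7) and (8) give
$$\frac{\mathbb E_xq^{N_S}}{\mathbb E_{x'}q^{N_S}}\le\frac{1+(q-1)s+(q-1)^2\min_iG(S_i)}{\varphi(s)}\le\frac{1+(q^2-1)s/2}{\varphi(s)}.$$
The first inequality is attained by nesting the two events under $x$ and using the circle construction under $x'$. The second is an equality exactly when $G(S_1)=G(S_2)$.

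The last expression is a ratio of affine functions on $[0,1]$ and on $[1,2]$. It equals 1 at $s=0$ and $s=2$, and equals $(q^2+1)/(2q)>1$ at $s=1$. So the maximum of $e^{W}$ equals $(q^2+1)/(2q)$ if and only if some set has $G$-mass $1/2$. ∎

## Appendix D: Proof of Theorem IV.5

*Part 1.* The variable $p(N_S)$ is a polynomial of degree at most $r$ in the indicators $\mathbf 1\{X_i\in S_i\}$. Its expectations are therefore determined by the order-$r$ tables. By (5), each ratio in $U_r$ is within a factor $e^{\pm\Delta}$ of the corresponding ratio in (2). This gives both inequalities, and Lemma IV.2 gives the guarantee.

*Part 2.* The case $r=n$ is trivial, so let $r<n$. Rescaling $p$ in (5) shows that
$$\eta(n,r):=\min_{\deg p\le r}\ \max_{s\in\{0,\dots,n\}}|1-p(s)\lambda^s|=\tanh\frac{\Delta(n,r)}2.\tag{10}$$
Here $\eta<1$ because $\Delta$ is finite. Also $\eta>0$, because the $n$-th finite difference of $q^s$ is nonzero.

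By duality between $\ell^\infty$ and $\ell^1$, there are reals $a_0,\dots,a_n$ with
$$\sum_s|a_s|=1,\qquad\sum_sa_s=\eta,\qquad\sum_sa_sp(s)\lambda^s=0\quad(\deg p\le r).\tag{11}$$
Let $\mu(s)$ and $\nu(s)$ be the probability distributions proportional to $(a_s)_+\lambda^s$ and $(-a_s)_+\lambda^s$. By (11), they have the same normalising constant and the same first $r$ moments. Moreover,
$$\frac{\mathbb E_\mu q^s}{\mathbb E_\nu q^s}=\frac{1+\eta}{1-\eta}=e^\Delta.$$

Given $X_0=1$, draw $s$ from $\mu$ and then a uniform binary string of weight $s$. Given $X_0=0$, do the same with $\nu$. The probability that $j$ specified bits all equal 1 is $\mathbb E\binom sj/\binom nj$. For $j\le r$ these probabilities agree in the two cases. By inclusion–exclusion, the order-$r$ tables do not depend on $X_0$.

Taking $S_i=\{1\}$ gives $W\ge\Delta$, and part 1 gives $W\le U_r=\Delta$. The law that uses $\mu$ in both cases has the same tables and $W=0$. ∎

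## Appendix E: Proof of Theorem IV.6

### 1) Upper Bound Above the Threshold

Put $k=r+1=\alpha n$. Take the $a_s$ from (11) and let $F(z)=\sum_sa_sz^s$. Then $F(1)=\eta$, $|F|\le1$ on the unit circle, and $(z-\lambda)^k$ divides $F$.

On the unit circle, the variable $v=|z-\lambda|^2/(1+\lambda)^2$ is affine in $\operatorname{Re}z$ and ranges over $[\rho^2,1]$. For a real polynomial of degree $d$, the squared modulus on the circle is a polynomial of degree at most $d$ in $\operatorname{Re}z$. Apply this to $F/(z-\lambda)^k$. We obtain $|F(z)|^2=\Pi(v)$, where
$$\deg\Pi\le n,\qquad v^k\mid\Pi,\qquad|\Pi|\le1\text{ on }[\rho^2,1],\qquad\Pi(\rho^2)=\eta^2.$$
Consider the rational function
$$\Psi(w)=\Pi\Big(\frac{\alpha^2-w^2}{1-w^2}\Big)\Big(\frac{1-w}{1+w}\Big)^n\Big(\frac{\alpha+w}{\alpha-w}\Big)^k.$$
Its possible poles at $w=1$ and $w=\alpha$ cancel, and it is finite at infinity. On the imaginary axis, the argument of $\Pi$ lies in $[\alpha^2,1]$ and the other factors have modulus 1. The maximum principle gives $|\Psi|\le1$ on the right half-plane.

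At $w=w_\alpha\in(0,\alpha)$, the argument of $\Pi$ equals $\rho^2$. Hence
$$\eta^2\le\Big(\frac{1+w_\alpha}{1-w_\alpha}\Big)^n\Big(\frac{\alpha-w_\alpha}{\alpha+w_\alpha}\Big)^k=e^{-2nK(\alpha)}.$$
Part 1 follows from (10).

### 2) Lower Bound

Let $b(z)=(z-\lambda)/(1-\lambda z)$. The identity
$$|b(z)|^2-1=\frac{(1-\lambda^2)(|z|^2-1)}{|1-\lambda z|^2}$$
shows that $|b|=1$ on the unit circle, and that
$$\max_{|z|=e^\theta}|b(z)|=e^{\ell(\theta)},\qquad0\le\theta<\varepsilon.\tag{12}$$

Let $p$ satisfy (5). Put $k=r+1$, and $g_s=p(s)\lambda^s$ for every integer $s\ge0$. Then $g(z)=\sum_sg_sz^s$ equals $H(z)/(1-\lambda z)^k$ for a polynomial $H$ of degree less than $k$. So $g=b^kh$, where
$$h(z)=\frac{H(z)}{(z-\lambda)^k}=\sum_{j\ge1}h_jz^{-j},\qquad|z|>\lambda.$$
Parseval's identity on the unit circle gives $\sum_jh_j^2=\sum_sg_s^2$. On the circle $|z|=e^\theta$, together with (12), it gives
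$$\sum_sg_s^2e^{2\theta s}\le e^{2k\ell(\theta)}\sum_{j\ge1}h_j^2e^{-2\theta j}\le e^{2k\ell(\theta)-2\theta}\sum_sg_s^2.\tag{13}$$

Let $T=\sum_{s\ge n}g_s^2$. By (5), $T\ge1$ and
$$\sum_sg_s^2\le ne^{2\Delta}+T\le(n+1)e^{2\Delta}T.$$
The left side of (13) is at least $e^{2\theta n}T$. Therefore
$$\Delta\ge(n+1)\theta-k\ell(\theta)-\tfrac12\ln(n+1).$$
Optimising over $\theta$ proves part 2.

### 3) Matching Upper Bound Below the Threshold

The function $J$ is finite and convex on $(0,\infty)$, hence continuous. By part 2, it remains to show that $\limsup\Delta(n,r)/n\le J(\alpha)$. We take a best approximation on a shorter range and show that it does not decay too quickly beyond that range.

*Step 1: choosing a degree.* Fix $\rho\alpha<\alpha_0<\alpha_1<\alpha$. Put $n'=\lfloor\alpha_1n/\rho\rfloor$ and $r_0=\lfloor\alpha_0n\rfloor$. For large $n$ we have $r_0<r<n'<n$. Write $\eta_d=\eta(n',d)$.

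The limit of $r/n'$ lies in $(\rho,1)$, and the limit of $r_0/n'$ is below $\rho$. Parts 1 and 2 give $\eta_r\to0$ and $\eta_{r_0}\to1$. So, for large $n$, the sequence $\min\{\eta_d,1/2\}$ falls by at least $1/4$ in at most $n$ steps. Hence some $d\in(r_0,r]$ satisfies
$$\eta_d\le\tfrac12,\qquad\eta_{d-1}-\eta_d\ge\tfrac1{4n}.\tag{14}$$

*Step 2: the shape of a best approximation.* For $i<n'$, let $p_i$ attain $\eta_i$, and put $\psi_i(s)=p_i(s)\lambda^s$ for real $s$. The functions $s^j\lambda^s$, $0\le j\le i$, form a Haar system. By the alternation theorem [23, Ch. 3], $1-\psi_i$ takes the values $\pm\eta_i$ with alternating signs at $i+2$ points of $\{0,\dots,n'\}$.

So $\psi_i=1$ at $i+1$ intermediate points. Call the last one $z_i$. By Rolle's theorem, $\psi_i'=(p_i'-\varepsilon p_i)\lambda^s$ has $i$ zeros below $z_i$. It has no others, since $p_i'-\varepsilon p_i$ is nonzero and has degree at most $i$.

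Thus $\psi_i$ is monotone on $[z_i,\infty)$. It starts at 1 and tends to 0, so it is positive and decreasing there. In particular, $1-\psi_i=+\eta_i$ at the last alternation point.

*Step 3: comparison.* Let $s_0<\dots<s_d$ be the alternation points of $\psi_{d-1}$, and put $D=p_d-p_{d-1}$. By Step 2 and (14),
$$(-1)^{d-j}D(s_j)\ge q^{s_j}/(4n).$$
The $j$-th Lagrange basis polynomial for these nodes has sign $(-1)^{d-j}$ at $n$. Interpolation therefore gives $D(n)\ge R(n)/(4n)$ for every polynomial $R$ of degree at most $r_0$ with $|R(s)|\le q^s$ at all integers $s\ge0$.

Take such an $R$ with $\chi=R(n)\lambda^n\in(0,1]$. Since $p_{d-1}(n)>0$, we get $\psi_d(n)\ge\chi/(4n)$. On $\{0,\dots,n'\}$ the function $\psi_d$ lies in $[1/2,3/2]$, and it decreases after $n'$. So it lies in $[\chi/(4n),3/2]$ on all of $\{0,\dots,n\}$. Rescaling $p_d$ gives
$$\Delta(n,r)\le\ln(6n)-\ln\chi.\tag{15}$$

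*Step 4: constructing $R$.* Now put $k=r_0+1$ and write $b(z)^k=\sum_j\omega_jz^j$, so that $\sum_j\omega_j^2=1$. Identify real square-summable sequences with their power series. Let $\mathcal V$ be the space of sequences $(R(s)\lambda^s)_{s\ge0}$ with $\deg R<k$.

The orthogonal complement of $\mathcal V$ consists of the series that vanish to order at least $k$ at $\lambda$. These are the products of $b^k$ with square-summable series. Since $|b|=1$ on the unit circle, the functions $z^jb^k$, $j\ge0$, form an orthonormal basis of this complement.

The projection of $z^n$ onto $\mathcal V$ therefore has squared norm $1-\sum_{j\le n}\omega_j^2$. Normalise this projection to a unit vector. All its entries have modulus at most 1, so it gives a polynomial $R$ as required in Step 3, with
$$\chi^2=\sum_{j>n}\omega_j^2.$$

*Step 5: estimating the tail.* On a circle, the $L^{2k}$ norm of $b$ tends to its maximum modulus as $k\to\infty$. By Parseval's identity and (12),
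$$\frac1k\ln\sum_j\omega_j^2e^{2\theta j}\to2\ell(\theta),\qquad0\le\theta<\varepsilon.\tag{16}$$

Fix $\theta\in(0,\varepsilon)$ with $\ell'(\theta)>1/\alpha_0$. Give each $j$ a probability proportional to $\omega_j^2e^{2\theta j}$. Chernoff's bound, with (16) on both sides of $\theta$, shows that $j/k\to\ell'(\theta)$ in probability. Since $n/k\to1/\alpha_0$, these typical indices exceed $n$. Hence
$$\chi^2\ge\exp\{2k\ell(\theta)-2k\theta\ell'(\theta)-o(n)\}.$$

By (15), $\limsup\Delta(n,r)/n\le\alpha_0(\theta\ell'(\theta)-\ell(\theta))$. Let $\ell'(\theta)$ decrease to $1/\alpha_0$, which is possible because $1/\alpha_0>1/\rho$. The bound tends to $J(\alpha_0)$. Finally, let $\alpha_0$ increase to $\alpha$. ∎

## Appendix F: Proof of Corollary IV.7

In this proof, $c$ and $c'$ are positive constants depending only on $\varepsilon$. By (6), $K(\alpha)\ge c(\alpha-\rho)^{3/2}$ for $\alpha$ slightly above $\rho$.

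We have $\ell(\theta)=\theta/\rho+O(\theta^3)$. Choosing $\theta=c'\sqrt{\rho-\alpha}$ with $c'$ small gives $J(\alpha)\ge c(\rho-\alpha)^{3/2}$ for $\alpha$ slightly below $\rho$.

Apply Theorem IV.6(1) at $r=\lceil\rho n+h_n\rceil$ and Theorem IV.6(2) at $r=\lfloor\rho n-h_n\rfloor$. The terms $nK$ and $(n+1)J$ are both at least $(c-o(1))C^{3/2}\ln n$. A large $C$ gives the two bounds at these orders. Monotonicity in $r$ gives the rest. ∎

## Appendix G: Proof of Proposition IV.8

Let $M_*$ be the binary-input mechanism that outputs its input with a flag with probability $\delta$, and otherwise applies randomised response. It is $(\varepsilon,\delta)$-LDP.

*Part 1.* The contraction coefficient of a channel is the supremum of $I(U;Y)/I(U;X)$ over Markov chains $U\to X\to Y$. We use three known facts.

- It equals the largest coefficient of a restriction to two inputs [13].
- Every two-input $(\varepsilon,\delta)$-LDP mechanism is a post-processing of $M_*$ [14].
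- Randomised response has coefficient $\rho^2$ [15].

Conditioning on the flag shows that $M_*$ has coefficient at most $\tau$. Hence so does every $M_i$.

Let $P$ and $\tilde P$ be the two laws, and fix $x$. Let a fair bit $U$ select whether the neighbours follow $P_x$ or $\tilde P_x$. Independently for each $i$, let $E_i$ equal $X_i$ with probability $\tau$ and an erasure symbol otherwise.

Following [12], replace the $Y_i$ by the $E_i$ one at a time. If $V$ denotes the other $n-1$ observations, then
$$I(U;Y_i|V)\le\tau I(U;X_i|V)=I(U;E_i|V).$$
By the chain rule, no replacement decreases the information about $U$. Any $r$ neighbours are independent of $U$, so
$$I(U;Y)\le I(U;E_1,\dots,E_n)\le\ln2\cdot\Pr[\operatorname{Bin}(n,\tau)>r].$$
By Pinsker's inequality, the two output laws have total variation distance at most $\sqrt{2I(U;Y)}\le\zeta$. Applying this at $x$ and at $x'$ transfers the guarantee.

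*Part 2.* Put $d=\lceil8/\tau\rceil\le9/\tau$ and $k=\lfloor n/d\rfloor$. Let $h_2$ denote binary entropy in bits. Since $h_2(0.1)<1/2$, the Gilbert–Varshamov bound gives, for large $k$, a binary linear code of length $k$, dimension at least $k/2$ and distance above $k/10$. Its dual $\mathcal C$ has at most $2^{k/2}$ words. Any $\lfloor k/10\rfloor$ coordinates of a uniform word of $\mathcal C$ are jointly uniform.

Given $X_0=1$, draw a uniform word of $\mathcal C$. Given $X_0=0$, draw a uniform string of length $k$. Repeat each bit $d$ times to form the neighbours, and make any remaining neighbours constant. Every set of $\lfloor k/10\rfloor$ neighbours is independent of $X_0$. For large $n\tau$, this number is at least $n\tau/100$.

Apply $M_*$ to each neighbour. The Bhattacharyya coefficient of its two output laws is $(1-\delta)\sqrt{1-\rho^2}\le\sqrt{1-\tau}$. Decode each block by maximum likelihood with fair tie-breaking. The errors are symmetric and independent, and each has probability at most $\frac12(1-\tau)^{d/2}\le\frac12e^{-4}<0.01$.

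Given $X_0=1$, the decoded string is within distance $0.02k$ of $\mathcal C$ with probability tending to 1. Given $X_0=0$, the decoded string is uniform, so this event has probability at most $2^{(h_2(0.02)-1/2)k}\to0$. ∎
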